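# Stochastic Portfolio Optimization with Log and Power Utility: An Exact Finiteness Test for One-Factor Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study infinite horizon consumption and investment when the interest rate and the other market coefficients are continuous functions of a one-dimensional nondegenerate diffusion with inaccessible boundaries. The market may be incomplete, and the portfolio may be confined to a closed convex set. For every power utility, the value is finite if and only if a Riccati equation has two distinct global solutions and two integrals formed from its extremal solutions converge. In that case we identify the value function among the solutions of the dynamic programming equation and verify the optimal policy. The same integrals give the optimal consumption rate up to a factor between $1$ and $R\,2^{1-1/R}$, where $R$ is the relative risk aversion. Both constants are sharp. For log utility, a weighted form of the test is necessary and sufficient, under an integrability condition on one reference portfolio which is automatic in the model of Pang (2006). The test is evaluated in closed form for nondegenerate Vasicek-type and CIR-type models, the latter under Feller's condition.

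**Keywords:** Portfolio optimization, dynamic programming equations, Riccati equations, integral test, verification theorem.

## 1 Introduction

In Merton's problem with constant coefficients, one inequality between the parameters decides whether the value is finite, and the optimal consumption rate is given by a formula. When the interest rate fluctuates and this risk cannot be fully hedged, both questions become harder. The dynamic programming equation (DPE) is in general nonlinear, and it comes with no boundary data.

Pang [P2] treats log utility with discount rate $\beta$, one stock, and an interest rate $dr_t=f(r_t)dt+\sigma_2d\tilde w_t$. He assumes that $f\in C^2$, that $f''$ grows polynomially and that $c_2\le f'\le c_1$. His main result (Theorems 4.1 and 4.2 there) gives a classical solution of the DPE and an optimal policy when $\beta>2c_1$, among controls with bounded consumption rate and a moment condition. He lists CIR rates and several stocks as further problems. Power utility in similar markets is studied in [FP, P1].

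Much has been added since. The form of the log-optimal policy is known in general semimartingale markets (Goll and Kallsen [GK]). For power utility, Hata and Sheu [HS] prove existence and verification for uniformly elliptic Lipschitz factor models. Guasoni and Wang [GW1, GW2] bound the solution by means of fictitious complete markets and treat the Vasicek model. The papers [HS, GW2] allow several factors. For one factor, Guasoni, Lawless and Tai [GLT] use a variational method, and Bayraktar and Lawless [BL] and Tai [T] treat recursive utility. These works give sufficient conditions.

The closest work is that of Gutekunst, Herdegen and Hobson [GHH]. They characterize finiteness by a spectral condition when the factor has finitely many states, and they carry this criterion over to the DPE on bounded domains. For diffusions on open intervals they give sufficient conditions, which cover Heston and Vasicek models. They note that no systematic method is available unless the consumption rates of the frozen-coefficient problems are positive and bounded away from zero. Abi Jaber et al. [AGHH] obtain a necessary and sufficient solvability criterion for a related backward equation, under uniform boundedness conditions.

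Here we settle the finiteness question for markets driven by one nondegenerate diffusion with continuous coefficients and inaccessible boundaries. We allow several stocks, state-dependent correlation and convex portfolio constraints. The controls need only be pathwise locally integrable. The results are as follows.

1. For every power utility, the value is finite exactly when the integral test (T) of Definition 3.1 holds. The test uses only the first order Riccati equation of the problem without consumption. It is also the only hypothesis needed for verification: no growth, ergodicity or uniform ellipticity condition is added (Theorem 4.2).
2. The integrals in the test determine the optimal consumption rate at every state, up to sharp constants which depend only on the risk aversion (Theorem 4.2 and Proposition 4.4).
3. For log utility, under the integrability condition (L) below, the same test with a weight is necessary and sufficient (Theorem 4.3). This contains Pang's theorem, replaces $\beta>2c_1$ by an exact condition, and covers several stocks and CIR rates satisfying Feller's condition.
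4. In Vasicek-type and CIR-type models the test becomes a list of inequalities (Section 5). These show that the spectral criterion of the finite state case does not extend to diffusions.

Several ingredients have precedents. The log case combines the numéraire property [GK] with the classical resolvent formula [IM]. The main new point is that a version of this linear formula also governs the nonlinear problem. Without constraints and with constant correlation, Zariphopoulou's power transformation [Z] makes the DPE semilinear. If its linear part has two independent positive solutions, it can be reduced further to an Emden–Fowler equation $-v''=pv^q$ with $q<1$. For such equations an integral criterion goes back to Taliaferro [Ta] when $q<0$. For $0<q<1$, Cao and Verbitsky [CV, Theorem 5.1] prove radial estimates of the same shape as ours, with unspecified constants. We do not use this reduction, which is unavailable in our generality. Our verification combines the usual marginal utility argument with a Lyapunov function of Khasminskii type.

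Section 2 formulates the problem, and Section 3 studies the Riccati equation. The main theorems are proved in Section 4. Section 5 contains the explicit cases, and Section 6 discusses extensions.

## 2 Problem Formulation

Let $I=(l_-,l_+)$ be an open interval, possibly unbounded, and let $w$ be a $d$-dimensional Brownian motion with respect to a filtration $(\mathcal F_t)$. The factor satisfies
$$dy_t=f(y_t)dt+a(y_t)\cdot dw_t,\qquad y_0=y\in I. \tag{2.1}$$
The interest rate is $r(y_t)$. There are $n$ stocks, with excess return vector $\mu(y_t)$ and $n\times d$ volatility matrix $\sigma(y_t)$.

**Standing assumptions.** The functions $f,a,r,\mu,\sigma$ are continuous on $I$. At every point, $\alpha:=|a|^2/2>0$ and $\sigma\sigma^\top$ is invertible. For each $y$ we are given a weak solution of (2.1) which stays in $I$ for all time.

Fix a nonempty closed convex set $K\subset\mathbf R^n$. The admissible class $\Pi$ consists of all progressively measurable $(u,c)$ with $u_t\in K$, $c_t\ge0$ and $\int_0^T(|u_t|^2+c_t)dt<\infty$ a.s. for all $T$. Wealth follows
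$$dx_t=x_t\big[(r+u_t\cdot\mu-c_t)dt+\sigma^\top u_t\cdot dw_t\big],\qquad x_0=x>0, \tag{2.2}$$
and consumption is $C_t=c_tx_t$.

Let $\gamma<1$ and $R=1-\gamma$. Put $U(C)=C^\gamma/\gamma$ if $\gamma\ne0$ and $U(C)=\log C$ if $\gamma=0$. The value function is
$$V(x,y)=\sup_{(u,c)\in\Pi}J(u,c),\qquad J(u,c)=E\int_0^\infty e^{-\beta t}U(C_t)dt. \tag{2.3}$$
For $\gamma\neq0$, $\beta$ is any real number. For $\gamma=0$ we take $\beta>0$, and we set $J=-\infty$ if the negative part of the integrand is not integrable.

Define
$$g(y,z,u)=r+u\cdot\mu-\frac R2|\sigma^\top u|^2+z\,a\cdot\sigma^\top u,\qquad G(y,z)=\max_{u\in K}g(y,z,u),$$
$$H(y,z)=\alpha z^2+fz-\beta+\gamma G(y,z). \tag{2.4}$$
By strong concavity, the maximizer $\hat u(y,z)$ is unique and continuous. Hence $H$ is continuous and has the continuous partial derivative
$$H_z=2\alpha z+f+\gamma\,a\cdot\sigma^\top\hat u(y,z). \tag{2.5}$$

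For $\gamma\ne0$, substitute $V=x^\gamma e^{Z(y)}/\gamma$ in the DPE. The maximizing controls are $\hat u(y,Z')$ and $e^{-Z/R}$, and the equation becomes
$$\alpha Z''+H(y,Z')+Re^{-Z/R}=0. \tag{2.6}$$
We write $A=e^{Z/R}$ for the corresponding ratio of wealth to consumption. Deleting the consumption term leaves the Riccati equation
$$\alpha z'+H(y,z)=0. \tag{2.7}$$
We use both equations for $\gamma=0$ as well. A classical solution is called *global* if it is defined on all of $I$.

Finally, set
$$\Lambda=\begin{cases}R+\gamma\inf_I\rho^2,&K=\mathbf R^n,\\ R,&K\ne\mathbf R^n,\end{cases}\qquad \rho^2=\frac{(\sigma a)^\top(\sigma\sigma^\top)^{-1}\sigma a}{|a|^2}\in[0,1]. \tag{2.8}$$
The number $\Lambda$ lies between $1$ and $R$. It equals $1$ for log utility, and also when there is no constraint and the factor is spanned by the stocks.

## 3 Properties of the Riccati Equation

Replacing $y_t$ by $-y_t$ gives a market of the same kind. We therefore prove symmetric statements at one end of $I$ only.

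**Lemma 3.1** *For $y\in I$ and $p,q,\theta\in\mathbf R$ there is a number $\lambda$ between $1$ and $\Lambda$ such that*
$$(1-\theta)H(y,p)+\theta H(y,q)-H\big(y,(1-\theta)p+\theta q\big)=\frac{\alpha\lambda}{R}\theta(1-\theta)(p-q)^2. \tag{3.1}$$
*In particular, $H$ is convex in $z$. On each compact subinterval of $I$ there are constants $\epsilon,M>0$ with*
$$2\epsilon z^2-M\le H/\alpha\le M(1+z^2). \tag{3.2}$$

**Proof.** As a maximum of affine functions, $G$ is convex in $z$. With $v=\sigma^\top(\sigma\sigma^\top)^{-1}\mu+za$, completing the square gives
$$G=r+\frac{|v|^2}{2R}-\frac R2\operatorname{dist}^2(v/R,\sigma^\top K).$$
The squared distance to a convex set is convex, so $G-\alpha z^2/R$ is concave. Every second divided difference of $G$ thus equals $t\alpha/R$ for some $t\in[0,1]$. If $K=\mathbf R^n$, then $G$ is quadratic and $t=\rho^2$. The second divided differences of $H$ are therefore $\alpha(R+\gamma t)/R$, which is (3.1).

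For (3.2), fix $u_0\in K$ and use $g(y,z,u_0)\le G\le r+|v|^2/(2R)$, together with $1+\gamma/R=1/R>0$. **Q.E.D.**

**Lemma 3.2** *Consider (2.6), with or without its last term. Fix $\xi\in I$ and $s\in\mathbf R$. Let $(e_-,e_+)$ be the maximal interval of the solution with $Z(\xi)=s$ and $Z'(\xi)=p$.*

*(a) If $e_+<l_+$, then $Z'\to-\infty$ and $Z\to-\infty$ at $e_+$. If $e_->l_-$, then $Z'\to+\infty$ and $Z\to-\infty$ at $e_-$.*

*(b) The sets $P_+=\{p:e_+<l_+\}$ and $P_-=\{p:e_->l_-\}$ are open. The first contains all sufficiently negative $p$, and the second all sufficiently positive $p$.*

**Proof.** On a compact interval $S\subset I$, (3.2) gives $Z''\le M-2\epsilon Z'^2$.

(a) Let $e_+<l_+$, and take $S$ with $[\xi,e_+]$ in its interior. Then $Z'-My$ is nonincreasing, so $Z'$ has a limit at $e_+$. This limit is $-\infty$, since otherwise the solution could be continued. In particular $Z$ is eventually decreasing. If $Z$ were bounded below, then $Z'$ would be integrable and $|Z''|\le M_1(1+Z'^2)$. This gives $|(\log(1+Z'^2))'|\le2M_1|Z'|$, so $Z'$ would be bounded, a contradiction.

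(b) Suppose that $Z'(\xi_1)<-N$ at some $\xi_1\geq\xi$, where $N\ge\sqrt{M/\epsilon}$ and $[\xi_1,\xi_1+1/(\epsilon N)]\subset S$. From $\xi_1$ on we have $Z''\le-\epsilon Z'^2$, so the solution ends before $\xi_1+1/(\epsilon N)$. Taking $\xi_1=\xi$ shows that very negative $p$ belong to $P_+$. If $p\in P_+$, such $\xi_1$ and $N$ exist by (a). The inequality $Z'(\xi_1)<-N$ persists for nearby $p$, so $P_+$ is open. **Q.E.D.**

By part (b), the values at $\xi$ of the global solutions of (2.7) form a compact set. Distinct solutions do not meet. Hence, if there is any global solution, there are a smallest one $z_-$ and a largest one $z_+$.

Suppose that $z_-<z_+$. Fix $o\in I$ and define
$$\delta=\frac{z_+-z_-}{R},\qquad k=\frac1{\alpha\delta},\qquad \phi_\pm(y)=\exp\Big(\frac1R\int_o^yz_\pm\Big),$$
$$B_+(y)=\phi_+(y)\int_y^{l_+}\frac{k}{\phi_+},\qquad B_-(y)=\phi_-(y)\int_{l_-}^y\frac{k}{\phi_-},\qquad B=B_++B_-. \tag{3.3}$$
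For a continuous function $h$, let $\mathcal Bh$ be the expression for $B$ with $kh$ in place of $k$. When $h\ge0$, finiteness of $\mathcal Bh$ does not depend on $y$.

**Definition 3.1** *Condition* (T) *holds if (2.7) has at least two global solutions and*
$$\int_{l_-}^o\frac{dy}{\alpha(z_+-z_-)\phi_-}+\int_o^{l_+}\frac{dy}{\alpha(z_+-z_-)\phi_+}<\infty. \tag{T}$$

Equivalently, $z_-<z_+$ and $B<\infty$.

The following change of variables is used throughout. Given $z_-<z_+$ and a solution $Z$ of (2.6), define $\theta$ by $Z'=(1-\theta)z_++\theta z_-$. Then
$$\alpha Z''=-(1-\theta)H(y,z_+)-\theta H(y,z_-)-\alpha R\delta\theta'.$$
By (3.1), equation (2.6) becomes
$$\theta'+\lambda\delta\theta(1-\theta)=\frac kA,\qquad \Big(\log\frac A{\phi_+}\Big)'=-\delta\theta,\qquad \Big(\log\frac A{\phi_-}\Big)'=\delta(1-\theta), \tag{3.4}$$
where $\lambda(y)$ lies between $1$ and $\Lambda$. For a solution of (2.7), the same calculation gives $\theta'=-\lambda\delta\theta(1-\theta)$.

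**Lemma 3.3** *Suppose that $z_-<z_+$.*

*(a) $\int_o^{l_+}\delta=\int_{l_-}^o\delta=\infty$.*

*(b) There is a global solution $z_0$ of (2.7) such that $\phi_0=\exp(R^{-1}\int_o^yz_0)$ is bounded below by a positive multiple of $\phi_++\phi_-$.*

*(c) If $h\ge0$ and $\mathcal Bh<\infty$, then $\mathcal Bh/(\phi_++\phi_-)\to0$ at both ends of $I$.*

**Proof.** (a) Suppose that $\int_o^{l_+}\delta<\infty$. Solve (2.7) with $\theta(o)>1$. Then $\theta>1$ throughout, and $v=1-1/\theta$ satisfies $v'=\lambda\delta v$. If $\theta(o)$ is close enough to $1$, then $v\le1/2$ on the whole maximal interval. The solution is therefore global. It lies below $z_-$, a contradiction.

(b) Take $\theta(o)=1/2$. This solution stays between $z_-$ and $z_+$, so it is global, and $\theta$ decreases. On $[o,l_+)$ we have $\delta\theta\le-2\theta'/\min(1,\Lambda)$. Hence $\phi_0/\phi_+=\exp(-\int_o^y\delta\theta)$ is bounded away from zero there. Also $\phi_-\le\phi_+$ on this interval.

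(c) The function $\mathcal Bh/\phi_+$ equals
$$\int_y^{l_+}\frac{kh}{\phi_+}+e^{-\int_o^y\delta}\int_{l_-}^o\frac{kh}{\phi_-}+\int_o^y\frac{kh}{\phi_+}(\xi)\,e^{-\int_\xi^y\delta}\,d\xi .$$
Each term tends to $0$ at $l_+$, by (a) and dominated convergence. **Q.E.D.**

## 4 Obtaining the Value Function

We first decide when the DPE is solvable, and then connect it to the control problem.

**Theorem 4.1** *Let $\gamma<1$. Equation (2.6) has a global solution if and only if* (T) *holds. Every global solution satisfies $z_-\le Z'\le z_+$. Under* (T) *there is a global solution for which*
$$A\ \text{ lies between }\ B_++B_-\ \text{ and }\ \Lambda^{-1}\big(B_+^\Lambda+B_-^\Lambda\big)^{1/\Lambda}, \tag{4.1}$$
$$A/(\phi_++\phi_-)\to0\quad\text{at both ends of }I. \tag{4.2}$$

**Proof.** Whenever $z_-<z_+$, the system (3.4) gives, for $\eta>0$,
$$-\Big[\eta(1-\theta)^{1/\eta}\frac A{\phi_+}\Big]'=(1-\theta)^{1/\eta-1}\Big[\frac k{\phi_+}+(\eta-\lambda)\delta\theta(1-\theta)\frac A{\phi_+}\Big]. \tag{4.3}$$
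This holds where $\theta<1$, and everywhere if $\eta=1$.

*Step 1: necessity.* Let $Z$ be global. For $\xi\in I$, let $\zeta_\xi$ solve (2.7) with $\zeta_\xi(\xi)=Z'(\xi)$. Wherever $\zeta_\xi=Z'$, we have $\zeta_\xi'>Z''$. So $\zeta_\xi>Z'$ to the right of $\xi$, and $\zeta_\xi<Z'$ to the left. By Lemma 3.2(a), $\zeta_\xi$ is global. The strict inequalities also show that different points $\xi$ give different solutions. Hence $z_-<z_+$ and $z_-\le Z'\le z_+$, that is, $0\le\theta\le1$.

Take $\eta=1$ in (4.3). Since $|\lambda-1|\le|\gamma|$ and $(A/\phi_+)'=-\delta\theta A/\phi_+$,
$$\frac k{\phi_+}\le-\Big[(1-\theta+|\gamma|)\frac A{\phi_+}\Big]'.$$
Integrating gives $B_+\le(1+|\gamma|)A$. The same bound holds for $B_-$, so (T) holds.

*Step 2: a problem on a compact interval.* Assume (T), and let $S=[b_-,b_+]\subset I$ contain $o$ in its interior. Solve (2.6) with $\theta(b_-)=0$ and $A(b_-)=s>0$. By (3.4), $\theta'>0$ whenever $\theta\in\{0,1\}$. Thus $\theta>0$ to the right of $b_-$.

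As long as $\theta\le1$, the solution continues in $S$, and $A/s$ stays between positive constants independent of $s$. Therefore
$$M_1/s-M_2\le\theta'\le M_3/s$$
with positive constants $M_i$. For large $s$, it follows that $\theta<1$ on all of $S$. For small $s$, $\theta$ reaches $1$ before $b_+$. These two properties define disjoint open sets of $s$; the second set is open because $\theta$ crosses $1$ transversally. By connectedness, some $s$ has neither property. For this $s$,
$$\theta(b_-)=0,\qquad 0<\theta<1\ \text{ on }(b_-,b_+),\qquad\theta(b_+)=1.$$

*Step 3: bounds.* Let $B^S_\pm$ be given by (3.3) with $b_\pm$ in place of $l_\pm$. Suppose that $\Lambda\ge1$. The right side of (4.3) is at most $k/\phi_+$ for $\eta=1$, and at least $k/\phi_+$ for $\eta=\Lambda$. Integrate over $(y,b_+)$, and argue symmetrically over $(b_-,y)$. This gives
$$(1-\theta)A\le B_+^S\le\Lambda(1-\theta)^{1/\Lambda}A,\qquad \theta A\le B_-^S\le\Lambda\theta^{1/\Lambda}A. \tag{4.4}$$
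If $\Lambda\le1$, the right side of (4.3) is at least $k/\phi_+$ for $\eta=1$, and at most $k/\phi_+$ for $\eta=\Lambda$. All four inequalities are then reversed.

In either case, add the two inequalities that are linear in $\theta$, and add the $\Lambda$-th powers of the other two. This yields (4.1) on $S$, with $B^S_\pm$ in place of $B_\pm$.

*Step 4: the limit.* Let $S$ increase to $I$. Then $B_\pm^S\uparrow B_\pm<\infty$, so $Z(o)$ stays bounded by Step 3. Since $z_-\le Z'\le z_+$, equation (2.6) bounds $Z,Z',Z''$ uniformly on compact sets. By the Arzelà–Ascoli theorem, a subsequence converges to a global solution satisfying (4.1). For this solution $A$ is at most a constant times $B$, so (4.2) follows from Lemma 3.3(c). **Q.E.D.**

The next lemma serves both for verification and for proving that the value is infinite.

**Lemma 4.1** *Let $\gamma\ne0$, and let $Z$ solve (2.6) on an open interval $S\subset I$. Put $c^*=e^{-Z/R}$ and $u^*=\hat u(\cdot,Z')$. Suppose that $\Psi\in C^2(S)$ tends to $+\infty$ at both ends of $S$ and that, for some $M>0$,*
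$$\alpha\Psi''+H_z(y,Z')\Psi'\le Mc^*. \tag{4.5}$$
*Then $\gamma V(x,y)\ge x^\gamma e^{Z(y)}$ for $y\in S$. If $S=I$, equality holds and $(u^*(y_t),c^*(y_t))$ is optimal.*

**Proof.** Let $S_j\ni y$ be open intervals with compact closure in $S$, increasing to $S$. Let $\tau_j$ be the exit time of $y_t$ from $S_j$, and $\tau=\lim\tau_j$. On $[0,\tau)$, let $x^*$ and $C^*$ be wealth and consumption under the feedback policy. Set
$$D_t=e^{-\beta t}(C_t^*)^{-R},\qquad N_t=D_tx_t^*=e^{-\beta t}(x_t^*)^\gamma e^{Z(y_t)}.$$
Itô's formula and (2.6) give
$$dN_t=N_t\big[-c^*dt+(\gamma\sigma^\top u^*+Z'a)\cdot dw_t\big]. \tag{4.6}$$

Let $(u,c)\in\Pi$. The process $D_tx_t=N_tx_t/x_t^*$ has drift
$$D_tx_t\big[-c_t+(u_t-u^*)\cdot(\mu-R\sigma\sigma^\top u^*+Z'\sigma a)\big]\le-D_tC_t.$$
The inequality is the first order condition for the maximum of $g$ over $K$. Thus $D_tx_t+\int_0^tD_sC_sds$, stopped at $\tau_j$, is a nonnegative local supermartingale. Fatou's lemma and monotone convergence give
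$$E\int_0^\tau D_tC_tdt\le N_0. \tag{4.7}$$

We claim that equality holds for $C^*$. The coefficients in (4.6) are bounded up to $\tau_j$, so
$$N_0=E\int_0^{T\wedge\tau_j}c^*N_tdt+E[N_T;T<\tau_j]+E[N_{\tau_j};\tau_j\le T]. \tag{4.8}$$
The first term is at most $N_0$, and $c^*$ is bounded away from zero on $S_j$. Hence the second term is an integrable function of $T$, and it tends to zero along a sequence $T\to\infty$.

For the third term, add a constant to $\Psi$ so that $\Psi\ge M$. By (2.5), (4.6) and (4.5), the drift of $N_t\Psi(y_t)$ is
$$N_t\big[\alpha\Psi''+H_z(y_t,Z')\Psi'-c^*\Psi\big]\le0.$$
So the third term is at most $N_0\Psi(y)/\min_{\partial S_j}\Psi$, which tends to zero as $j\to\infty$. Since $c^*N=DC^*$, we obtain
$$E\int_0^\tau D_tC_t^*dt=E\int_0^\tau e^{-\beta t}(C_t^*)^\gamma dt=N_0. \tag{4.9}$$

By concavity, $e^{-\beta t}U(C_t)\le e^{-\beta t}U(C^*_t)+D_t(C_t-C_t^*)$. With (4.7) and (4.9), this gives
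$$E\int_0^\tau e^{-\beta t}U(C_t)dt\le N_0/\gamma\qquad\text{for all }(u,c)\in\Pi. \tag{4.10}$$

If $\gamma<0$, then $U\le0$, and (4.10) gives $V\le N_0/\gamma$. If $\gamma>0$, then $U\ge0$. Use the feedback policy up to $\tau_j$ and a constant control afterwards. Letting $j\to\infty$ and using (4.9) gives $V\ge N_0/\gamma$. In both cases $\gamma V\ge N_0$.

If $S=I$, then $\tau=\infty$. The feedback controls have continuous paths, so they are admissible. They are optimal by (4.9) and (4.10). **Q.E.D.**

**Theorem 4.2 (Verification Theorem: power utility)** *Let $\gamma<1$, $\gamma\ne0$ and $\beta\in\mathbf R$, and let the standing assumptions hold.*

*(a) If* (T) *fails, then $V\equiv+\infty$ for $\gamma>0$ and $V\equiv-\infty$ for $\gamma<0$.*

*(b) If* (T) *holds, then (2.6) has exactly one global solution satisfying (4.2). For this solution,*
$$V(x,y)=\frac{x^\gamma}{\gamma}A(y)^R,$$
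*and the feedback policy $u^*=\hat u(y,RA'/A)$, $c^*=1/A$ is optimal in $\Pi$.*

*(c) Under* (T), *the bounds (4.1) hold for this $A$. In particular, for every $y\in I$,*
$$c^*(y)B(y)\ \text{ lies between }\ 1\ \text{ and }\ \Lambda\,2^{1-1/\Lambda}, \tag{4.11}$$
*and hence between $1$ and $R\,2^{1-1/R}$.*

**Proof.** (a) Fix $y\in I$ and $s\in\mathbf R$, and apply Lemma 3.2 to (2.6) with $\xi=y$. By Theorem 4.1 there is no global solution, so $P_+\cup P_-=\mathbf R$. Both sets are open and nonempty, so they intersect. We obtain a solution with $Z(y)=s$ on an interval $S$ with compact closure in $I$, and $Z\to-\infty$ at both ends of $S$.

Take $\Psi=-Z$. By convexity of $H$,
$$\alpha\Psi''+H_z(\cdot,Z')\Psi'\le-\alpha Z''+H(\cdot,0)-H(\cdot,Z')=H(\cdot,0)+Rc^*.$$
On $S$, the function $H(\cdot,0)$ is bounded. Also $Z$ is bounded above, so $c^*$ is bounded away from zero. Thus (4.5) holds, and $\gamma V(x,y)\ge x^\gamma e^s$. Let $s\to\infty$.

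(b) Existence is part of Theorem 4.1. Let $Z$ be any global solution satisfying (4.2). Take $z_0,\phi_0$ from Lemma 3.3(b), and put $\Psi=R\log(\phi_0/A)$. Then $\Psi\to\infty$ at both ends of $I$, and $\Psi'=z_0-Z'$. By convexity,
$$\alpha\Psi''+H_z(\cdot,Z')\Psi'\le\alpha(z_0'-Z'')+H(\cdot,z_0)-H(\cdot,Z')=Rc^*.$$
Lemma 4.1 gives optimality and the formula for $V$. Since $V$ determines $Z$, the solution is unique.

(c) By uniqueness, $A$ satisfies (4.1). The quantity $(B_+^\Lambda+B_-^\Lambda)^{1/\Lambda}$ is at least $2^{1/\Lambda-1}B$ if $\Lambda\ge1$, and at most $2^{1/\Lambda-1}B$ if $\Lambda\le1$. This gives (4.11). Finally, $t\mapsto t\,2^{1-1/t}$ is increasing. **Q.E.D.**

We turn to log utility. Write $L=\alpha\partial_y^2+f\partial_y$. When $\gamma=0$, the constant $Z=-\log\beta$ solves (2.6). By Theorem 4.1, (T) holds and $z_-\le0\le z_+$. Thus $\phi_+$ is nondecreasing, $\phi_-$ is nonincreasing, and $L\phi_\pm=\beta\phi_\pm$.

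Since $\log$ takes both signs, we assume that one portfolio has integrable losses and variance:
$$\mathcal B\big[g(\cdot,0,u_0)^-+|\sigma^\top u_0|^2\big]<\infty\quad\text{for some }u_0\in K. \tag{L}$$
This holds whenever the function in brackets is bounded. For example, it holds if $0\in K$ and $r$ is bounded below. Put $G_0=G(\cdot,0)$ and $\bar Q=G_0/\beta+\log\beta-1$.

**Theorem 4.3 (Verification Theorem: log utility)** *Let $\gamma=0$ and $\beta>0$, and let the standing assumptions and* (L) *hold.*

*(a) If $\mathcal BG_0^+=\infty$, then $V\equiv+\infty$.*

*(b) If $\mathcal BG_0^+<\infty$, then $W=\mathcal B\bar Q$ is the only classical solution of $LW-\beta W+\bar Q=0$ with $W/(\phi_++\phi_-)\to0$ at both ends of $I$. Moreover*
$$V(x,y)=\beta^{-1}\log x+W(y),$$
*and $u^*=\hat u(y,0)$, $c^*=\beta$ is optimal in $\Pi$.*

**Proof.** If $h$ is continuous and $\mathcal B|h|<\infty$, differentiation gives $(L-\beta)\mathcal Bh=-h$. If $h$ has compact support, then $\mathcal Bh$ is bounded, by monotonicity of $\phi_\pm$. Itô's formula then yields
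$$\mathcal Bh(y)=E\int_0^\infty e^{-\beta t}h(y_t)dt. \tag{4.12}$$
By monotone convergence, (4.12) holds for all continuous $h\ge0$.

Consider a control $(u,\beta)$, and write $g_t=g(y_t,0,u_t)$. Then
$$\log C_t=\log(\beta x)-\beta t+\int_0^tg_sds+\int_0^t\sigma^\top u_s\cdot dw_s.$$
Suppose that $E\int_0^\infty e^{-\beta t}(g_t^-+|\sigma^\top u_t|^2)dt<\infty$. The last term is then a martingale, square integrable against $e^{-\beta t}dt\,dP$. Fubini's theorem gives
$$J(u,\beta)=\frac{\log(\beta x)-1}{\beta}+\frac1\beta E\int_0^\infty e^{-\beta t}g_tdt. \tag{4.13}$$

(a) Use $u^*$ when $y_t$ lies in a compact interval $S$, and $u_0$ otherwise. By (L), formula (4.13) applies. As $S\uparrow I$, $g_t$ increases to $G_0(y_t)$, so $J\to\infty$ by (4.12).

(b) Since $G_0\ge g(\cdot,0,u_0)$, we have $\mathcal B|\bar Q|<\infty$. So $W$ solves the equation, and it satisfies the boundary condition by Lemma 3.3(c). Two solutions differ by a linear combination of $\phi_\pm$. By Lemma 3.3(a), only the zero combination satisfies the boundary condition.

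Strong concavity gives $\frac12|\sigma^\top(u^*-u_0)|^2\le G_0-g(\cdot,0,u_0)$. Hence (4.13) applies to $u^*$, and $J(u^*,\beta)=\beta^{-1}\log x+W(y)$.

The derivation of (4.7) used neither $\gamma\ne0$ nor $\Psi$. With $Z=-\log\beta$ it gives
$$E\int_0^\infty e^{-\beta t}\,\frac{C_t}{C_t^*}\,dt\le\frac1\beta$$
for every admissible control. Optimality follows from $\log C\le\log C^*+C/C^*-1$. **Q.E.D.**

**Proposition 4.4** *Fix $\gamma\ne0$, $\beta$ and $\rho\in[-1,1]$, and let $\Lambda=R+\gamma\rho^2$. Neither constant in (4.11) can be improved in the class of unconstrained one-stock markets with constant correlation $\rho$. In particular, taking $\rho=0$, the constants $1$ and $R\,2^{1-1/R}$ are sharp.*

**Proof.** We may assume that $\Lambda\neq1$. Let $k$ be a positive continuous function on $I=\mathbf R$, and let $o=0$. Take
$$f=\mu=0,\quad \sigma=(1,0),\quad a=\sqrt{2/k}\,\big(\rho,\sqrt{1-\rho^2}\big),\quad \gamma r=\beta-\frac{\Lambda R}{4k}.$$
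A driftless diffusion on $\mathbf R$ does not explode, so the standing assumptions hold. Equation (2.7) reads $z'+(\Lambda/R)(z^2-R^2/4)=0$. Hence $z_\pm=\pm R/2$, $\delta=1$ and $\lambda=\Lambda$, and $k$ agrees with its definition in Section 3.

Let $v$ be odd, bounded and $C^1$, with $v'>-\Lambda$. Choose
$$\theta=\frac1{1+e^{-v}},\qquad A=\exp\int_0^y\Big(\frac12-\theta\Big),\qquad k=A\theta(1-\theta)(v'+\Lambda).$$
Then (3.4) holds. So does (4.2), because $\theta$ stays away from $0$ and $1$. By Theorems 4.1 and 4.2, $c^*=1/A$. Symmetry and (4.3) with $\eta=1$ give
$$c^*(0)B(0)=1+2(\Lambda-1)(1-\mathcal I),\qquad \mathcal I=\int_0^\infty\theta^2e^{-\int_0^y\theta}dy\le1.$$

For $v=j\tanh y$ and $j\to\infty$, Fatou's lemma gives $\mathcal I\to1$. Thus $c^*(0)B(0)\to1$.

For $v=-(\Lambda j-1)\tanh(y/j)$ with $j>1/\Lambda$, the function $\theta$ is decreasing. As $j\to\infty$ it converges locally uniformly to $\theta_\infty=1/(1+e^{\Lambda y})$. The part of $\mathcal I$ beyond $T$ is at most $\theta(T)$, so we may pass to the limit. Substitute $t=\exp(-\int_0^y\theta_\infty)$, for which $\theta_\infty=1-t^{-\Lambda}/2$. With $t_0=2^{-1/\Lambda}$,
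$$\mathcal I\to\int_{t_0}^1\Big(1-\frac{t^{-\Lambda}}2\Big)dt=1-t_0-\frac{2t_0-1}{2(\Lambda-1)}.$$
Hence $c^*(0)B(0)\to2\Lambda t_0=\Lambda2^{1-1/\Lambda}$. **Q.E.D.**

## 5 The Vasicek and CIR Models: Explicit Conditions

In this section there is one stock and $K=\mathbf R$.

We begin with the market of [P2]. There $r(y)=y$, and the stock has constant drift $b$ and constant volatility $\sigma_1$. For log utility, (L) holds with $u_0=1$, and $G_0=y+(b-y)^2/(2\sigma_1^2)$. By Theorem 4.3, the value is finite if and only if $\mathcal B[y^2]<\infty$. In that case $u^*=(b-y)/\sigma_1^2$ and $c^*=\beta$ are optimal.

**Corollary 5.1** *Consider this market with $\gamma=0$ and $\beta>0$.*

*(a) The value is finite if $2yf+|a|^2\le\beta_1y^2+M$ on $I$ for some $\beta_1<\beta$ and some $M$.*

*(b) Let $I=\mathbf R$ and $|a|=\sigma_2$. Suppose that $f\in C^1$ has bounded derivative and $\liminf_{|y|\to\infty}f(y)/y>0$. Then the value is finite if and only if, for large $y_1$,*
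$$\sum_\pm\int_{y_1}^\infty y\exp\Big(-\beta\int_{y_1}^y\frac{d\xi}{|f(\pm\xi)|}\Big)dy<\infty. \tag{5.1}$$

**Proof.** (a) We may take $\beta_1,M>0$. The function $v=y^2+M/\beta_1$ satisfies $Lv\le\beta_1v$. So $Ey_t^2\le e^{\beta_1t}v(y)$, and (4.12) applies.

(b) We work near $+\infty$, where $f\asymp y$. Here $\asymp$ means that the ratio lies between two positive constants. Insert $\zeta^\pm=\beta/f\pm My^{-3}$ into the left side of (2.7). The result is $\pm Mfy^{-3}+O(y^{-2})+O_M(y^{-4})$, where the middle term does not depend on $M$. For large $M$, and then large $y$, it has sign $\pm$.

A solution of (2.7) started between $\zeta^-$ and $\zeta^+$ therefore stays between them. So $L\phi=\beta\phi$ has a solution comparable to $\exp(\beta\int^y1/f)$, which tends to infinity. This solution is a combination of $\phi_\pm$, and $\phi_-$ is bounded near $+\infty$. Hence $\phi_+\asymp\exp(\beta\int^y1/f)$.

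By Abel's formula, $-(\phi_-/\phi_+)'=\delta\phi_-/\phi_+$ is a constant multiple of $\phi_+^{-2}\exp(-\int^yf/\alpha)$. Since $\phi_-/\phi_+\to0$,
$$\frac1{\delta(y)}=\int_y^\infty\frac{\phi_+(y)^2}{\phi_+(\xi)^2}\exp\Big(-\int_y^\xi\frac f\alpha\Big)d\xi\asymp\frac1y.$$
Thus $y^2k/\phi_+$ is comparable to the integrand in (5.1). **Q.E.D.**

**Remark 5.1** Part (a) contains Pang's condition $\beta>2c_1$. It also covers mean-reverting CIR rates satisfying Feller's condition, for every $\beta>0$. Part (b) shows that both outcomes occur at $\beta=2c_1>0$ within his class of drifts. The value is infinite for $f=c_1y$. It is finite if $f=c_1y(1-1/\log|y|)$ for large $|y|$.

Now let $\gamma\ne0$. Suppose that the stock has Sharpe ratio $\vartheta(y)$ and constant correlation $\rho$ with the factor. Then $H=\kappa\alpha z^2+mz+q-\beta$, where
$$\kappa=\frac\Lambda R=1+\frac{\gamma\rho^2}R,\qquad m=f+\frac\gamma R\rho|a|\vartheta,\qquad q=\gamma\Big(r+\frac{\vartheta^2}{2R}\Big).$$
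The substitution $z=\psi'/(\kappa\psi)$ identifies global solutions of (2.7) with positive solutions, up to multiples, of
$$\alpha\psi''+m\psi'+\kappa(q-\beta)\psi=0. \tag{5.2}$$

Suppose that $\psi_\pm$ are positive solutions, and that $\psi_-/\psi_+$ tends to $\infty$ at $l_-$ and to $0$ at $l_+$. Every positive solution is then a nonnegative combination of the two, so they correspond to $z_\pm$. Up to positive constants,
$$\phi_\pm=\psi_\pm^{1/\Lambda},\qquad k=\alpha^{-1}\psi_+\psi_-\exp\int_o^y\frac m\alpha. \tag{5.3}$$

In both corollaries below, $f=f_0+f_1y$, $r=r_0+r_1y$, $\nu>0$, and $m_1=f_1+\gamma\rho\nu\vartheta_1/R$ is the slope of $m$. Constants of the type $\beta_*$ are familiar from long-run problems without consumption; see [GR].

**Corollary 5.2 (Vasicek and Kim–Omberg models)** *Let $\gamma\neq0$, $I=\mathbf R$, $|a|=\nu$ and $\vartheta=\vartheta_0+\vartheta_1y$. Assume that $\vartheta_1\ne0$ or $f_1<0$. Put $\Delta=m_1^2-\kappa\gamma\nu^2\vartheta_1^2/R$. The value is finite if and only if $\Delta\ge0$, $m_1<\sqrt\Delta$ and*
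$$\beta>\beta_*:=\sup_{y\in\mathbf R}\Big[q(y)-\frac{m(y)^2}{2\kappa\nu^2}\Big]-\frac{m_1+\sqrt\Delta}{2\kappa}.$$

**Proof.** Write $\psi=\chi\exp(-\int m/\nu^2)$. Then (5.2) becomes $\chi''=P\chi$, where
$$P=\frac{m_1}{\nu^2}+\frac{m^2}{\nu^4}-\frac{2\kappa(q-\beta)}{\nu^2}.$$
This polynomial has $y^2$ coefficient $\Delta/\nu^4$. By (5.3), $k$ is a multiple of $\chi_+\chi_-$.

If $\Delta<0$, or if $\Delta=0$ and $\beta_*=\infty$, then $P\to-\infty$ at one end at least. All solutions oscillate, and (T) fails.

If $\Delta=0$ and $\beta_*<\infty$, then $P=2\kappa(\beta-\beta_*)/\nu^2$ is constant. Two independent positive solutions exist exactly when $\beta>\beta_*$, and then $\chi_\pm=e^{\pm\sqrt Py}$.

If $\Delta>0$, let $y_*$ minimize $P$. Put $s=(2\sqrt\Delta)^{1/2}(y-y_*)/\nu$ and $\chi=e^{-s^2/4}h(s)$. Then
$$h''-sh'=\epsilon h,\qquad\epsilon=\kappa(\beta-\beta_*)/\sqrt\Delta.$$
For $\epsilon\le0$, a positive solution is superharmonic for a recurrent diffusion, hence constant. So (T) fails. For $\epsilon>0$, take
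$$h_\pm(s)=\int_0^\infty t^{\epsilon-1}e^{-t^2/2\pm st}dt.$$
As $s\to\infty$, we have $h_+\asymp s^{\epsilon-1}e^{s^2/2}$ and $h_-\asymp s^{-\epsilon}$. The behavior at $-\infty$ is symmetric.

Thus, whenever $\Delta\ge0$ and $\beta>\beta_*$,
$$\log k=O(\log|y|),\qquad \log\psi_\pm=\frac{\sqrt\Delta-m_1}{2\nu^2}y^2+O(|y|)\qquad(y\to\pm\infty).$$
The assumption on $\vartheta_1$ and $f_1$ excludes $m_1=\sqrt\Delta$. So (T) holds exactly when $m_1<\sqrt\Delta$. **Q.E.D.**

Pang's Vasicek market is the case $r=y$, $\vartheta=(b-y)/\sigma_1$. If instead $\vartheta$ is constant, $r=y$ and $f=-c_1(y-\bar r)$ with $c_1>0$, the exact condition is
$$\beta>\gamma\bar r+\frac{\gamma\vartheta^2}{2R}+\frac{\gamma^2\rho\nu\vartheta}{Rc_1}+\frac{\kappa\gamma^2\nu^2}{2c_1^2}.$$

**Corollary 5.3 (CIR and Heston models)** *Let $\gamma\ne0$, $I=(0,\infty)$, $|a|=\nu\sqrt y$, $\vartheta=\vartheta_1\sqrt y$ and $2f_0\ge\nu^2$. Assume that $q_1:=\gamma(r_1+\vartheta_1^2/(2R))\ne0$. Put $\Delta=m_1^2-2\kappa\nu^2q_1$ and, when $\Delta\geq 0$,*
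$$\beta_*=\gamma r_0-\frac{f_0(m_1+\sqrt\Delta)}{\kappa\nu^2}.$$
*The value is finite if and only if $\Delta\ge0$, $m_1<\sqrt\Delta$, and one of the following holds:*

*(i) $\beta>\beta_*$;*

*(ii) $\beta=\beta_*$, $\Delta=0$ and $2f_0>\nu^2$.*

**Proof.** In the normal form $\chi''=P\chi$ of (5.2), $P\to\Delta/\nu^4$ at infinity. So all solutions oscillate if $\Delta<0$.

Let $\Delta\ge0$. Put $p=2f_0/\nu^2\ge1$ and $\psi=h\exp(-(m_1+\sqrt\Delta)y/\nu^2)$. Then
$$\tfrac12\nu^2yh''+(f_0-\sqrt\Delta\,y)h'=\kappa(\beta-\beta_*)h,$$
and $k$ is a multiple of $h_+h_-y^{p-1}e^{-2\sqrt\Delta y/\nu^2}$.

If $\Delta>0$, this is Kummer's equation in $s=2\sqrt\Delta y/\nu^2$, with parameters $\epsilon=\kappa(\beta-\beta_*)/\sqrt\Delta$ and $p$. The associated diffusion is recurrent, so (T) fails for $\epsilon\le0$ as before. For $\epsilon>0$, $h_+$ and $h_-$ are the Kummer and Tricomi functions. They are comparable to $e^ss^{\epsilon-p}$ and $s^{-\epsilon}$ at infinity.

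If $\Delta=0$, the equation is $yh''+ph'=\epsilon h$, where now $\epsilon=2\kappa(\beta-\beta_*)/\nu^2$. There are three cases.

- For $\epsilon<0$, the solutions are oscillating Bessel functions multiplied by a power of $y$.
- For $\epsilon>0$, we have $h_+=y^{(1-p)/2}I_{p-1}(2\sqrt{\epsilon y})$ and $h_-=y^{(1-p)/2}K_{p-1}(2\sqrt{\epsilon y})$, in terms of modified Bessel functions.
- For $\epsilon=0$, we have $h_+=1$ and $h_-=y^{1-p}$ if $p>1$. If $p=1$, the only positive solutions are constants.

So $z_-<z_+$ exist exactly in cases (i) and (ii). In these cases, near $0$ we have $h_+\asymp1$, while $h_-\asymp y^{1-p}$ for $p>1$ and $h_-\asymp|\log y|$ for $p=1$. Hence the integral in (T) converges at $0$. At infinity,
$$\log k=o(y),\qquad\log\psi_+=(\sqrt\Delta-m_1)y/\nu^2+o(y).$$
Since $q_1\ne0$ excludes $m_1=\sqrt\Delta$, the other integral converges exactly when $m_1<\sqrt\Delta$. **Q.E.D.**

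**Remark 5.2** With finitely many states, the spectral criterion of [GHH] makes the set of discount rates with finite value an open half-line. Corollary 5.3 exhibits two other possibilities. In case (ii) the set is the closed half-line $[\beta_*,\infty)$. If $\Delta\ge0$ and $m_1>\sqrt\Delta$, the set is empty, although (5.2) has two independent positive solutions for every $\beta>\beta_*$. The integrals in (T) therefore cannot be omitted.

## 6 Extensions and Future Work

For power utility, a continuous state-dependent discount rate $\beta(y)$ is already covered. Multiplying wealth by $\exp(-\gamma^{-1}\int_0^t\beta(y_s)ds)$ gives problem (2.3) with zero discount and interest rate $r-\beta/\gamma$.

The proofs use two restrictions. First, the boundary of $I$ is inaccessible. A reflecting boundary, as for a CIR process which violates Feller's condition, would require a boundary condition in the definition of $z_\pm$. Second, the factor is one-dimensional. The shooting arguments and the representation of $Z'$ between two extremal solutions both depend on this. We do not know whether a comparable test exists for several factors.
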